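# A short proof of the robust oracle inequality for a semimartingale regression from discrete data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Konev and Pergamenchtchikov (2015) proved a sharp oracle inequality for the robust risk of a model selection procedure that estimates a smooth periodic signal from discrete data, under moment conditions on a semimartingale noise. We give a short proof for the same procedure under the same conditions. It rests on one identity and two completions of the square. It also lowers the leading constant from $(1+3\rho)/(1-3\rho)$ to $(1+\rho)/(1-\rho)$ and admits every penalty level $0<\rho<1$. Efficiency on Sobolev balls follows for sampling frequencies $p\ge n^{5/6}$, provided the grid of weights reaches the optimal parameter. This proviso is used implicitly in the original paper, and we show that it cannot be omitted. We also verify the moment conditions for the two noise models of that paper.

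*Keywords:* Semimartingale regression; Discrete data; Robust risk; Model selection; Sharp oracle inequality.

*AMS Subject Classifications:* Primary 62G08; Secondary 62G05.

## 1 Introduction

Let an unknown 1-periodic function $S$, square integrable over a period, be observed through the equation
$$dy_t=S(t)\,dt+d\xi_t,\qquad 0\le t\le n. \tag{1.1}$$
The noise $\xi$ is a semimartingale whose law $Q$ is known only to lie in a family $\mathcal Q_n$. For every $f\in\mathcal L_2[0,n]$, the integral $I_n(f)=\int_0^nf\,d\xi$ is assumed to satisfy
$$\mathbf E_QI_n(f)=0,\qquad \mathbf E_QI_n^2(f)\le\varkappa_Q\int_0^nf^2(t)\,dt. \tag{1.2}$$
The data are the values $y_{l/p}$, $0\le l\le np$, where $p\ge3$ is odd. With $\|\cdot\|$ the norm of $\mathcal L_2[0,1]$, the quadratic and robust risks are
$$\mathcal R_Q(\widetilde S,S)=\mathbf E_Q\|\widetilde S-S\|^2,\qquad \mathcal R_n^*(\widetilde S,S)=\sup_{Q\in\mathcal Q_n}\mathcal R_Q(\widetilde S,S).$$

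Our aim is a simpler proof of the main result of Konev and Pergamenchtchikov [8], the sharp oracle inequality for $\mathcal R_n^*$ (Theorems 3.5 and 3.6 there). We also treat its application to efficiency (Theorem 5.2 there).

Selection by an unbiased risk estimate goes back to Mallows [10]. For linear estimators it was analysed by Li [9], Kneip [6], Cavalier, Golubev, Picard and Tsybakov [3], and Arlot and Bach [1]. Galtchouk and Pergamenshchikov [5] worked under moment conditions, using a small extra penalty and bounding maxima over the family by sums. Their method was applied to semimartingale noise in [7, 8]. The proof in [8] reappears for semi-Markov noise in [2], with the same leading constant. For shrinkage estimators, [11] obtains the constant $(1+5\rho)/(1-\rho)$ when $\rho<1/2$.

The proofs in [2, 8] study the difference between the selected estimator and a fixed one. They need a maximal bound for the linear noise term, a second one to pass from a theoretical to an empirical norm, and a triangle inequality to return to the losses. We instead compare the cost function with $1-\rho$ times the loss, one estimator at a time. The linear noise terms then merge into one, which the squared bias absorbs.

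Two ingredients are borrowed. Writing the linear term through the bias is classical [3, 9], and absorbing the quadratic term by the penalty comes from [5, 8].

For the discretization, we observe that the estimated coefficients are exactly the discrete Fourier coefficients of the cell averages of $S$. The diagonalization of differences, familiar from discrete Wirtinger inequalities (see [4]), then gives one lemma that replaces Lemmas A.2–A.6 of [8].

Section 2 describes two noise models. Sections 3 and 4 state the results, and Section 5 and the Appendix prove them. The complete proof of the main result, Theorem 3.3, consists of Sections 5.1–5.2 and Lemma A.1. No result of [8] is used.

## 2 Examples

Let $w$ be a standard Brownian motion. Let $z$ be an independent compound Poisson process with intensity $\lambda\ge\lambda_*>0$, whose jumps have a fixed law with $\mathbf EY=0$, $\mathbf EY^2=1$ and $\mathbf EY^4<\infty$. Both examples of [8] have the form
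$$d\xi_t=a\xi_t\,dt+dM_t,\qquad dM_t=c_1(t)\,dw_t+c_2(t)\,dz_t,\qquad \xi_0=0,$$
with nonrandom $c_1,c_2$. Put $v=c_1^2+\lambda c_2^2$.

### 2.1 Non-Gaussian Ornstein–Uhlenbeck process

Here $c_1$ and $c_2$ are constants, $-a_*\le a\le0$, and $0<\varrho_{\min}\le v\le\varrho_{\max}$.

### 2.2 Martingale noise

Here $a=0$, and $v$ is continuously differentiable with
$$\varrho_{\min}(t)\le v(t)\le\varrho_{\max}(t),\qquad |v'(t)|\le\varrho_*'/(t+1).$$
The two bounds are continuous and nonnegative. Both $\varrho_{\max}(t)$ and $1/\varrho_{\min}(t)$ are $o(t^\delta)$ as $t\to\infty$, for every $\delta>0$.

In each example, $\mathcal Q_n$ consists of all laws that obey the stated bounds.

## 3 Oracle inequalities

We first recall the procedure of [8]. Let $\phi_1=1$, $\phi_{2i}(t)=\sqrt2\cos2\pi it$ and $\phi_{2i+1}(t)=\sqrt2\sin2\pi it$. Let $\psi_j$ equal $\phi_j(l/p)$ on each cell $((l-1)/p,\,l/p]$. As $p$ is odd, $\psi_1,\dots,\psi_p$ form an orthonormal basis of the step functions on these cells in $\mathcal L_2[0,1]$. Put
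$$\theta_j=\int_0^1S\psi_j\,dt,\qquad \widehat\theta_j=\frac1n\int_0^n\psi_j\,dy=\theta_j+\eta_j,\qquad \eta_j=\frac{I_n(\psi_j)}n .$$

In $\mathbb R^p$ we write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean product and norm, and $\#(x)$ for the number of nonzero coordinates. Products of vectors are coordinatewise. Applying (1.2) to $\sum x_j\psi_j$ gives
$$\mathbf E_Q\eta=0,\qquad \mathbf E_Q\langle x,\eta\rangle^2\le\varkappa_Q|x|^2/n. \tag{3.1}$$
For a variance proxy $\sigma_Q>0$, write
$$n\eta_j^2=\sigma_Q+\zeta_j+\chi_j,\qquad \zeta_j=n\mathbf E_Q\eta_j^2-\sigma_Q,$$
so that $\chi_j$ is centred. The conditions of [8] require finite constants, independent of $p$, with the following properties.

**C₁)** $|\langle x,\zeta\rangle|\le L_{1,Q}$ for all $x\in[-1,1]^p$ with $\#(x)\le n$.

**C₂)** $\mathbf E_Q\langle x,\chi\rangle^2\le L_{2,Q}|x|^2$ for all $x\in\mathbb R^p$ with $\#(x)\le n$.

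Let $\Gamma\subset[0,1]^p$ be a set of $\nu$ weight vectors such that $\mu:=\max_{\gamma\in\Gamma}\#(\gamma)\le n$. Given an estimator $\widehat\sigma$ of $\sigma_Q$, define
$$\widehat S_\gamma=\sum_j\gamma_j\widehat\theta_j\psi_j,\qquad J(\gamma)=\sum_j(\gamma_j^2-2\gamma_j)\widehat\theta_j^2+\frac{\widehat\sigma}n\Big(2\sum_j\gamma_j+\rho|\gamma|^2\Big). \tag{3.2}$$
The procedure is $\widehat S_*=\widehat S_{\widehat\gamma}$, where $\widehat\gamma$ minimizes $J$ over $\Gamma$.

**Proposition 3.1.** *Assume (1.2), C₁) and C₂). For all $n\ge1$, odd $p\ge3$ and $0<\rho<1$,*
$$\mathcal R_Q(\widehat S_*,S)\le\frac{1+\rho}{1-\rho}\min_{\gamma\in\Gamma}\mathcal R_Q(\widehat S_\gamma,S)+\frac{\nu(\varkappa_Q+L_{2,Q}/\sigma_Q)}{n\rho(1-\rho)}+\frac{5L_{1,Q}+3\mu\,\mathbf E_Q|\widehat\sigma-\sigma_Q|}{n(1-\rho)}.$$

### 3.1 Estimation of $\sigma_Q$

From now on, as in [8], we take
$$\widehat\sigma=\frac nq\sum_{j=l_0}^q\widehat\theta_j^2,\qquad q=\min(p,n),\qquad l_0=\lceil\sqrt n\,\rceil,$$
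where an empty sum is zero. We suppose that the periodic function $S$ is absolutely continuous and that
$$\|S\|^2+\|S'\|^2\le r. \tag{3.3}$$

**Lemma 3.2.** *Under (1.2), C₁), C₂) and (3.3), one has $\mathbf E_Q|\widehat\sigma-\sigma_Q|\le K_Q\,g$, where*
$$K_Q=r+2\sqrt{r\varkappa_Q}+L_{1,Q}+\sigma_Q+\sqrt{L_{2,Q}},\qquad g=\frac{\sqrt n}q+\frac1{\sqrt q}.$$

### 3.2 Robust estimation

Call a sequence *slow* if it is $o(n^\delta)$ for every $\delta>0$.

**H₁)** Every $Q\in\mathcal Q_n$ satisfies (1.2), C₁) and C₂), with $\varkappa_Q\le\varkappa^*$, $0<\sigma_*\le\sigma_Q\le\sigma^*$ and $L_{i,Q}\le L_i^*$. These bounds may depend on $n$, and $\varkappa^*,\sigma^*,1/\sigma_*,L_1^*,L_2^*$ are slow.

Let $K^*$ be $K_Q$ evaluated at the upper bounds. Inserting Lemma 3.2 in Proposition 3.1 and taking the supremum over $Q$ gives the main result.

**Theorem 3.3.** *Assume H₁) and (3.3). For all $n\ge1$, odd $p\ge3$, $0<\rho<1$ and every finite $\Gamma\subset[0,1]^p$ with $\mu\le n$,*
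$$\mathcal R_n^*(\widehat S_*,S)\le\frac{1+\rho}{1-\rho}\min_{\gamma\in\Gamma}\mathcal R_n^*(\widehat S_\gamma,S)+\frac{B_n(p)}{n\rho(1-\rho)}, \tag{3.4}$$
*where $B_n(p)=\nu(\varkappa^*+L_2^*/\sigma_*)+\rho\,(5L_1^*+3\mu K^*g)$.*

**Remark 3.1.** Theorem 3.5 of [8] assumes $\rho<1/3$ and has $1\pm3\rho$ in place of $1\pm\rho$. In place of $B_n(p)$ it has the larger quantity
$$2\nu(\varkappa^*+L_2^*/\sigma_*)+4L_1^*+18\mu K'g,$$
where $K'=K^*+15r+6\sqrt{r\varkappa^*}$ is the uniform bound for the constant in [8, (3.26)]. So (3.4) implies that theorem term by term.

### 3.3 Specification of the weights

For $n\ge3$, choose $k^*\ge1$ and $n^{-2}\le\varepsilon\le1$ so that
$$k^*\to\infty,\qquad k^*=o(\ln n),\qquad \sigma^*\varepsilon\to0,\qquad 1/\varepsilon\text{ is slow}. \tag{3.5}$$
Put $m=\lceil\varepsilon^{-2}\rceil$. For each integer $1\le\beta\le k^*$ and each $t\in\{\varepsilon,2\varepsilon,\dots,m\varepsilon\}$, let
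$$\tau_\beta=\frac{(\beta+1)(2\beta+1)}{\pi^{2\beta}\beta},\qquad \omega=(\tau_\beta tn)^{1/(2\beta+1)},\qquad j_*=\Big\lceil\frac{\omega}{\ln(n+1)}\Big\rceil .$$
The set $\Gamma$ consists of the corresponding vectors
$$\gamma_j=\mathbf 1_{\{j<j_*\}}+\big(1-(j/\omega)^\beta\big)\mathbf 1_{\{j_*\le j\le\omega\}}. \tag{3.6}$$

**Theorem 3.4.** *Assume H₁), (3.3) and (3.5). Then (3.4) holds for the weights (3.6), and $\sup_{p\ge n^{5/6}}B_n(p)$ is slow, uniformly in $\rho$.*

This contains Theorem 3.6 of [8]. The next result shows that it applies to both examples. The numerical constants differ from those in Theorems 3.7 and 3.8 of [8].

**Theorem 3.5.** *Both families of Section 2 satisfy H₁), with $L_2^*=(\varkappa^*)^2(2+64\,\mathbf EY^4/\lambda_*)$ and the following bounds.*

*(i) For the Ornstein–Uhlenbeck noise, $\varkappa^*=\sigma^*=\varrho_{\max}$, $\sigma_*=\varrho_{\min}$ and $L_1^*=2(1+a_*)\varrho_{\max}$.*

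*(ii) For the martingale noise, $\varkappa^*=\max_{[0,n]}\varrho_{\max}$ and $L_1^*=\varrho_*'$, while $\sigma_*$ and $\sigma^*$ are the averages of $\varrho_{\min}$ and $\varrho_{\max}$ over $[0,n]$.*

## 4 Robust asymptotic efficiency

Fix an integer $k\ge1$ and $r>0$. Let $W_r^k$ consist of the 1-periodic functions $S$ with $S^{(k-1)}$ absolutely continuous and $\sum_{i=0}^k\|S^{(i)}\|^2\le r$. Put $d_n=n/\sigma^*$. The Pinsker constant is
$$R_k^*=\frac k{k+1}(\tau_kr)^{1/(2k+1)}=((2k+1)r)^{1/(2k+1)}\Big(\frac k{(k+1)\pi}\Big)^{2k/(2k+1)}.$$

**H₂)** The law of $\sqrt{\sigma^*}\,w$ belongs to $\mathcal Q_n$.

The following lower bound is due to Pinsker [12]. His argument is recalled in Appendix A.2.

**Theorem 4.1.** *Under H₁) and H₂), with the infimum over all estimators based on $(y_t)_{0\le t\le n}$,*
$$\liminf_{n\to\infty}d_n^{2k/(2k+1)}\inf_{\widetilde S}\sup_{S\in W_r^k}\mathcal R_n^*(\widetilde S,S)\ge R_k^*.$$

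The upper bound uses two further conditions, both for all large $n$.

**H₃)** $p\ge n^{5/6}$.

**H₄)** $m\varepsilon\ge r/\sigma^*$.

**Theorem 4.2.** *Assume H₁), H₃), H₄) and (3.5). Let $\rho=\rho(n)\to0$ with $1/\rho$ slow. Then the procedure with the weights (3.6) satisfies*
$$\limsup_{n\to\infty}d_n^{2k/(2k+1)}\sup_{S\in W_r^k}\mathcal R_n^*(\widehat S_*,S)\le R_k^*.$$

Condition H₃), also used in [2], is slightly weaker than its counterpart in [8]. The choice $\varepsilon=\min(\sigma^*,1/\sigma^*)/\ln n$ meets (3.5) and H₄) for large $n$, which gives the following.

**Corollary 4.3.** *Under H₁)–H₃), the normalized minimax risk in Theorem 4.1 converges to $R_k^*$.*

**Remark 4.1.** Condition H₄) is not listed in Theorem 5.2 of [8]. It enters there after (5.7), where the rounded value of $r/\sigma^*$ is asserted to lie in the grid. It follows from (3.5) whenever $\liminf\sigma^*>0$, but in general it cannot be omitted.

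To see this, let $\mathcal Q_n$ contain only the law of $w/\sqrt{\ln n}$, and take $\sigma^*=1/\ln n$, $\varepsilon=1$ and $p\ge n$. All the other hypotheses hold, and all weights vanish for $j>n^{1/3}$. Let $N$ be the least even integer above $n^{1/3}$. Put $S=c\,\phi_N$ with $c^2=r/(1+\pi^2N^2)$, so that $S\in W_r^1$. The cell averages of $S$ form a sinusoid of the same frequency, so $S\perp\psi_j$ for $j<N$. Thus $\|\widehat S_*-S\|^2\ge c^2$, while $d_n^{2/3}c^2\sim r\pi^{-2}(\ln n)^{2/3}\to\infty$.

## 5 Proofs

We drop the subscript $Q$.

### 5.1 Proof of Proposition 3.1

For $\gamma\in\Gamma$ put $b=(1-\gamma)\theta$, $P=\sigma|\gamma|^2/n$ and $\mathrm{Err}(\gamma)=\|\widehat S_\gamma-S\|^2$. With $D=\|S\|^2-|\theta|^2\ge0$, orthonormality gives
$$\mathrm{Err}(\gamma)=|b-\gamma\eta|^2+D,\qquad \mathcal R(\widehat S_\gamma,S)=|b|^2+D+P+\frac{\langle\gamma^2,\zeta\rangle}n. \tag{5.1}$$

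Let $J_\sigma$ be the cost (3.2) with $\sigma$ in place of $\widehat\sigma$. Add to it a term that does not depend on $\gamma$:
$$H(\gamma)=J_\sigma(\gamma)+\|S\|^2+2\langle\theta,\eta\rangle .$$
The coefficient of $\widehat\sigma$ in (3.2) lies in $[0,3\mu/n]$. Since $\widehat\gamma$ minimizes $J$,
$$H(\widehat\gamma)\le H(\gamma)+3\mu|\widehat\sigma-\sigma|/n\qquad\text{for all }\gamma\in\Gamma. \tag{5.2}$$

From $\mathrm{Err}(\gamma)=|\gamma\widehat\theta|^2-2\langle\gamma\widehat\theta,\theta\rangle+\|S\|^2$ and $\widehat\theta=\theta+\eta$ we get the identity
$$\mathrm{Err}(\gamma)-H(\gamma)=-2\langle b,\eta\rangle+\frac2n\langle\gamma,\chi+\zeta\rangle-\rho P. \tag{5.3}$$
By (5.1) and C₁), $P\le\mathcal R(\widehat S_\gamma,S)+L_1/n$. So taking expectations in (5.3) gives
$$\mathbf EH(\gamma)\le(1+\rho)\mathcal R(\widehat S_\gamma,S)+3L_1/n. \tag{5.4}$$

Now subtract $\rho\,\mathrm{Err}(\gamma)\ge\rho|b|^2-2\rho\langle\gamma b,\eta\rangle$ from (5.3):
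$$(1-\rho)\mathrm{Err}(\gamma)-H(\gamma)\le\Big[-2\langle(1-\rho\gamma)b,\eta\rangle-\rho|b|^2\Big]+\frac1n\Big[2\langle\gamma,\chi\rangle-\rho\sigma|\gamma|^2\Big]+\frac{2L_1}n.$$
Since $2x-c\le x^2/c$ for $c>0$, the first two terms together are at most
$$Z_\gamma=\frac{\langle(1-\rho\gamma)b,\eta\rangle^2}{\rho|b|^2}+\frac{\langle\gamma,\chi\rangle^2}{n\rho\sigma|\gamma|^2},$$
with $0/0=0$. As $|(1-\rho\gamma)b|\le|b|$, (3.1) and C₂) give $\mathbf EZ_\gamma\le(\varkappa+L_2/\sigma)/(n\rho)$.

The pathwise bound holds for every $\gamma$, and $Z_{\widehat\gamma}\le\sum_{\gamma\in\Gamma}Z_\gamma$. Therefore
$$(1-\rho)\mathcal R(\widehat S_*,S)\le\mathbf EH(\widehat\gamma)+\frac{\nu(\varkappa+L_2/\sigma)}{n\rho}+\frac{2L_1}n.$$
Bounding $\mathbf EH(\widehat\gamma)$ by (5.2) and (5.4) finishes the proof. $\square$

### 5.2 Proof of Lemma 3.2

If $l_0>q$, then $\widehat\sigma=0$ and $q<\sqrt n$, so the claim holds. Otherwise, with sums over $l_0\le j\le q$,
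$$q(\widehat\sigma-\sigma)=n\sum\theta_j^2+2n\sum\theta_j\eta_j+\sum\zeta_j+\sum\chi_j-(l_0-1)\sigma .$$
Lemma A.1 with $k=1$ gives $n\sum\theta_j^2\le nr/l_0^2\le r$; for $l_0=1$ use $|\theta|^2\le\|S\|^2$ instead. By (3.1), C₁) and C₂), the mean absolute values of the five terms are at most $r$, $2\sqrt{r\varkappa}$, $L_1$, $\sqrt{qL_2}$ and $\sigma\sqrt n$. Divide by $q$. $\square$

### 5.3 Proof of Theorem 3.4

The weights vanish for $j>\omega$. Since $\tau_\beta<1$ and $1\le m\varepsilon\le\varepsilon^{-1}+1$,
$$\mu^3\le n(\varepsilon^{-1}+1)<(n+1)^3 .$$
So $\mu\le n$ and Theorem 3.3 applies. For $p\ge n^{5/6}$ we have $g\le2n^{-1/3}$, hence $\mu g\le2(\varepsilon^{-1}+1)^{1/3}$. This bound is slow, and so are $\nu\le k^*m$ and the other factors in $B_n(p)$. $\square$

### 5.4 Proof of Theorem 3.5

For $f\in\mathcal L_2[0,n]$ put $h(s)=\int_s^ne^{a(t-s)}f(t)\,dt$. Since $\xi_t=\int_0^te^{a(t-s)}dM_s$, Fubini's theorem gives
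$$I_n(f)=\int_0^n(f+ah)\,dM .$$
This integral is centred, with variance $\int_0^n(f+ah)^2v\,dt$. Write $h_j$ for $h$ when $f=\psi_j$.

*Conditions (1.2) and C₁) in case (i).* We have $f=-h'-ah$ and $h(n)=0$. Squaring and integrating yields
$$\int_0^nf^2-\int_0^n(f+ah)^2=a^2\int_0^nh^2+|a|h^2(0).$$
So (1.2) holds with $\varkappa=v$. Taking $\sigma=v$, we also get
$$|\zeta_j|=\frac vn\Big(a^2\int_0^nh_j^2+|a|h_j^2(0)\Big).$$
This vanishes if $a=0$. For $a<0$, periodicity gives $h_j(s)=\int_0^1\psi_jF_s$, where
$$F_s(u)=\sum_{i\ge0}e^{a(u+i-s)}\mathbf 1_{\{s\le u+i\le n\}} .$$
Here $0\le F_s\le(1-e^a)^{-1}\le1+1/|a|$ and $\int_0^1F_s\le\min(n,1/|a|)$. By Bessel's inequality,
$$\sum_jh_j^2(s)\le(1+1/|a|)\min(n,1/|a|).$$
Consequently $\sum_j|\zeta_j|\le2v(1+|a|)$.

*Conditions (1.2) and C₁) in case (ii).* Here (1.2) holds with $\varkappa=\max_{[0,n]}v$. Put $\bar v(u)=n^{-1}\sum_{i=0}^{n-1}v(u+i)$ and $\sigma=\int_0^1\bar v$. Then
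$$\zeta_j=\int_0^1(\psi_j^2-1)(\bar v-\sigma),\qquad \zeta_1=0,\qquad \zeta_{2i+1}=-\zeta_{2i}.$$
The functions $\sqrt2(\psi_{2i}^2-1)$, $1\le i\le(p-1)/2$, are the step versions of $\sqrt2\cos4\pi it$. They are orthonormal because $p$ is odd. By Bessel's inequality,
$$|\zeta|\le\|\bar v-\sigma\|\le\frac1n\int_0^n|v'|\le\frac{\varrho_*'\ln(n+1)}n\le\frac{\varrho_*'}{\sqrt n}.$$
The vectors in C₁) have $|x|\le\sqrt n$, so $L_1=\varrho_*'$ is admissible. The growth conditions of Section 2.2 make $\varkappa^*$, $\sigma^*$ and $1/\sigma_*$ slow.

*Condition C₂) in both cases.* We have $\sqrt n\,\eta_j=\int_0^nf_j\,dM$, where $f_j=(\psi_j+ah_j)/\sqrt n$ satisfies $f_j^2\le8/n$. Let $G$ be the covariance matrix of $\sqrt n\,\eta$. Expressing fourth moments through the cumulants given by the Lévy–Khintchine formula, we obtain
$$\mathbf E\langle x,\chi\rangle^2=2\sum_{i,j}x_ix_jG_{ij}^2+\lambda\,\mathbf EY^4\int_0^nc_2^4\Big(\sum_jx_jf_j^2\Big)^2dt .$$
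By (3.1), every row of $G$ has norm at most $\varkappa$. As $2x_ix_j\le x_i^2+x_j^2$, the first term is at most $2\varkappa^2|x|^2$. In the second, $\lambda c_2^4\le\varkappa^2/\lambda_*$ and $(\sum|x_j|)^2\le n|x|^2$. It is therefore at most $64\varkappa^2|x|^2\,\mathbf EY^4/\lambda_*$. $\square$

### 5.5 Proof of Theorem 4.2

For large $n$, take the weight (3.6) with $\beta=k$ and with $t$ the least grid point not below $r/\sigma^*$. It exists by H₄), and $0\le t\sigma^*-r\le\varepsilon\sigma^*\to0$. Thus
$$\omega\sim(\tau_krd_n)^{1/(2k+1)}=n^{1/(2k+1)+o(1)},\qquad j_*\to\infty,\qquad \omega=o(p).$$
The numbers $\Lambda_j$ of Lemma A.1 are nondecreasing, and $\Lambda_j\sim\pi j$ uniformly for $j_*\le j\le\lceil\omega\rceil$. Hence, uniformly in $j\le p$,
$$1-\gamma_j\le(1+o(1))\big(\Lambda_j/(\pi\omega)\big)^k .$$
By Lemma A.1, uniformly on $W_r^k$,
$$|b|^2\le(1+o(1))\frac r{(\pi\omega)^{2k}}\sim\frac k{(k+1)(2k+1)}\,\frac\omega{d_n}.$$
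Moreover,
$$P\le\frac{|\gamma|^2}{d_n}\sim\frac\omega{d_n}\int_0^1(1-x^k)^2dx=\frac{2k^2}{(k+1)(2k+1)}\,\frac\omega{d_n}.$$
The two right-hand sides add up to $\frac k{k+1}\,\omega/d_n\sim R_k^*\,d_n^{-2k/(2k+1)}$.

The other terms of the risk in (5.1) are at most $r/p^2+L_1^*/n$. These terms and, by Theorem 3.4, the remainder in (3.4) are at most $n^{-1+o(1)}$. They are negligible against $d_n^{-2k/(2k+1)}$. Since $\rho\to0$, (3.4) gives the result. $\square$

## 6 Conclusion

The robust oracle inequality of [8] follows from the identity (5.3) once a fraction $\rho$ of the loss is subtracted from it. The smoothness of the signal enters only through Lemma A.1, which controls both the variance estimator and the bias of the Pinsker weights. In both examples, condition C₁) reduces to Bessel's inequality.

## 7 Appendix

### A.1 Fourier coefficients of the cell averages

Put $\Lambda_j=2p\sin(\pi\lfloor j/2\rfloor/p)$ for $1\le j\le p$. Since $\sin x\ge2x/\pi$ on $[0,\pi/2]$, we have $\Lambda_j\ge4\lfloor j/2\rfloor\ge j$ for $j\ge2$.

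**Lemma A.1.** *For $S\in W_r^k$,*
$$\sum_{j=1}^p\Lambda_j^{2k}\theta_j^2\le\|S^{(k)}\|^2,\qquad \|S\|^2-|\theta|^2\le\|S'\|^2/p^2 .$$

**Proof.** For periodic functions put
$$Af(t)=p\int_{t-1/p}^tf,\qquad \nabla f(t)=p\big(f(t)-f(t-1/p)\big),\qquad (f,h)_p=\frac1p\sum_{l=1}^pf(l/p)h(l/p).$$
Then $\theta_j=(AS,\phi_j)_p$ and $\nabla f=Af'$. The Cauchy–Schwarz inequality gives $\|Af\|_p\le\|f\|$ and $\|Af\|\le\|f\|$.

The operator $\nabla$ multiplies a complex exponential of frequency $s$ by a number of modulus $2p|\sin(\pi s/p)|$. So Parseval's identity on the lattice gives
$$\sum_j\Lambda_j^{2k}\theta_j^2=\|\nabla^kAS\|_p^2=\|A^{k+1}S^{(k)}\|_p^2\le\|S^{(k)}\|^2 .$$

Next, $\|S\|^2-|\theta|^2$ is the squared distance from $S$ to the step functions. On the $l$-th cell,
$$|S(t)-S(l/p)|^2\le\frac1p\int_{(l-1)/p}^{l/p}|S'|^2 .$$
Integrating over the cell and summing over $l$ gives the second bound. $\square$

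### A.2 Proof of Theorem 4.1

Take the noise of H₂). Fix $0<r'<r$ and put $\omega=(\tau_kr'd_n)^{1/(2k+1)}$. Use the prior $S=\sum_{j<\omega}\vartheta_j\phi_j$, where the $\vartheta_j$ are independent centred Gaussian variables with variances $s_j^2=((\omega/j)^k-1)/d_n$.

The statistics $n^{-1}\int_0^n\phi_j\,dy$ are sufficient and, given $S$, are independent $\mathcal N(\vartheta_j,1/d_n)$. The Bayes risk is therefore
$$\sum_{j<\omega}\frac{s_j^2}{1+d_ns_j^2}=\frac1{d_n}\sum_{j<\omega}\big(1-(j/\omega)^k\big)\sim\frac k{k+1}\,\frac\omega{d_n}.$$

Put $Z=\sum_{i=0}^k\|S^{(i)}\|^2=\sum_ja_j\vartheta_j^2$, where $a_j\sim(\pi j)^{2k}$. A Riemann sum gives $\mathbf EZ\to r'$, and $\max_ja_js_j^2=O(1/\omega)$. So $\mathbf EZ^2=O(1)$, and Chernoff's bound gives $\mathbf P(Z>r)\le e^{-c\omega}$ for some $c>0$ and all large $n$.

By projection, it suffices to consider estimators with $\|\widetilde S\|^2\le r$. For these, the event $\{S\notin W_r^k\}=\{Z>r\}$ contributes at most $4\,\mathbf EZ\mathbf 1_{\{Z>r\}}=O(e^{-c\omega/2})$ to the average risk. The minimax risk is thus at least $(1-o(1))\frac k{k+1}\,\omega/d_n$. Let $r'\uparrow r$. $\square$
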